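# Number Variance and Sine$_\beta$ Statistics in the Non-Homogeneous Hierarchical Anderson Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what remains of Poisson statistics in the hierarchical Anderson model when nothing is assumed about the Laplacian. The potentials are independent, with densities bounded by numbers $a_x$. Let $A_k$ be the sum of the $a_x$ over the volume, and suppose that each site carries a vanishing fraction of it. We prove that every local limit of the spectrum on the scale $1/A_k$ has number variance of order $|I|$ on each long interval $I$ where its mean density is bounded below. Hence no Sine$_\beta$ process can occur on this scale. The same holds with arbitrary weighted finite trees in place of the Laplacian. The proof rests on a lower bound for gap probabilities, obtained from a Sperner-type chain decomposition. The scale is optimal. For every hierarchical Laplacian of infinite range and every $\beta>0$, we construct a strongly inhomogeneous Gaussian potential whose local statistics converge to Sine$_\beta$, on a scale coarser than $1/A_k$ by an arbitrarily slowly diverging factor.

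## I. Introduction

A discrete random Schrödinger operator has the form $H=H_0+V$, with $H_0$ deterministic and $V$ a random diagonal. Minami [10] proved that on $\mathbb Z^d$ its rescaled eigenvalues converge to a Poisson process in the localized regime. For the hierarchical Laplacian
$$H_0=\sum_{r\ge1}p_rE_r$$
and i.i.d. potentials, Kritchevski [7] proved the same in spectral dimension $d<1$. Von Soosten and Warzel [14] extended this to $d<2$, to Gaussian potentials with $d<4$, and to potentials with a Cauchy component. Aizenman and Warzel [2] obtained Poisson statistics on regular finite trees at almost every energy, for i.i.d. potentials satisfying a regularity assumption.

Littin [9] allowed the law of $V_x$ to depend on $x$. He normalizes by the sum $A_k$ of bounds $a_x$ on the densities, and assumes that this sum is well spread (Hypothesis (H) below). He then states a law of large numbers for the counting measure and Poisson convergence on the scale $1/A_k$. Both require a decay condition on the $p_r$. In his application to $a_x\asymp(1+x)^\gamma$ the condition is $d<1/(1+\gamma/2)$.

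With completely arbitrary couplings one cannot ask for Poisson limits. A single rank-one coupling can produce the Šeba process [1], and Monthus and Garel [11] report intermediate statistics numerically for non-summable couplings. This leaves the question of how rigid the spectrum can become, and whether random matrix statistics are possible.

We prove three results.

1. **Gap probabilities.** If all $a_x|I|$ are small enough, the probability that $I$ contains no eigenvalue is bounded below in terms of $A_k|I|$ alone, whatever the couplings (Theorem 3.4).
2. **Number variance.** Suppose also that $A_k|I|$ is large and that the expected number of eigenvalues in $I$ is comparable to it. Then so is the variance, and a central limit theorem holds (Theorem 4.1). Under (H) this excludes Sine$_\beta$ statistics on the scale $1/A_k$. When $a_x\to0$, it also gives the exact rate in the law of large numbers on such intervals.
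3. **Optimality.** Under (H), every Sine$_\beta$ process does occur on a slightly coarser scale, for a specially designed potential and any Laplacian of infinite range (Theorem 5.1). So $A_k$ cannot be replaced by the inverse of the actual level spacing, in any spectral dimension.

The closest earlier variance estimates known to us are derived from Poisson convergence, as in Grinshpon's mesoscopic limit theorems [5]. We use neither localization nor Poisson convergence. Our chain argument is inspired by Kleitman's work on the Littlewood–Offord problem [6] and by the Greene–Kleitman theorem [4]. The example embeds the one-dimensional model of Kritchevski, Valkó and Virág [8] in the hierarchical one.

Section II describes the model. Section III treats gap probabilities, Section IV the number variance, and Section V the example.

## II. Model Description

Fix $n\ge2$ and give $\{0,1,2,\dots\}$ the distance
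$$\operatorname{dist}(x,y)=\min\{r\geq 0:\lfloor x/n^r\rfloor=\lfloor y/n^r\rfloor\}.$$
Let $E_r$ average a function over each ball of radius $r$, and put $B_k=\{0,\dots,n^k-1\}$. We study
$$H_k=\sum_{r=1}^kp_rE_r+V\qquad\text{on }\ell^2(B_k).$$
The $V_x$ are independent, with densities $\rho_x\le a_x$. Up to a factor $\pi$, this is the bound assumed in [9]. Unless stated otherwise, the $p_r$ are arbitrary real numbers. When $p_r\ge0$ and $\sum p_r=1$, we call $\Delta=\sum p_rE_r$ a *hierarchical Laplacian*. It has *infinite range* if infinitely many $p_r$ are positive.

Put $A_k=\sum_{x\in B_k}a_x$. Given an energy $e$ and a scale $S>0$, let
$$\xi_k^S=\sum_i\delta_{S(e_i-e)},\qquad \xi_k=\xi_k^{A_k},$$
where the $e_i$ are the eigenvalues of $H_k$.

**Definition 2.1.** Hypothesis (H) holds if $\max_{x\in B_k}a_x/A_k\to0$.

In [9] one asks for radii $r_k$ such that the fractions of $A_k$ carried by the balls of radius $r_k$ tend to zero, both uniformly and in $\ell^2$. This is equivalent, since $r_k$ may grow arbitrarily slowly.

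Our lower bounds use only the following property of the kinetic term. It is the real analogue of having rank-width at most one [13].

**Definition 2.2.** A *binary hierarchy* on a finite set $X$ is obtained by splitting $X$ into two nonempty parts, splitting each part again, and so on down to singletons. The sets obtained, including $X$, are *clusters*. A real symmetric matrix $M$ on $X$ is *tree-like* if, for some binary hierarchy, the block $M_{B,X\setminus B}$ has rank at most one for every cluster $B$.

There are two basic examples.

- For $\sum_{r\le k}p_rE_r$, assemble each ball by adding its $n$ sub-balls one at a time. All rows of each block are then equal.
- For a matrix whose graph is a forest, attach to each vertex the subtrees of its children one at a time, and then join the components. Each block has at most one nonzero row.

Principal submatrices of tree-like matrices are tree-like.

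Let $H=M+V$ and let $I$ be a bounded open interval. We write $N$ for the number of eigenvalues of $H$ in $I$, and $N_Y$ for the same count for the principal submatrix on $Y\subset X$. We put
$$\epsilon_x=a_x|I|,\qquad L_Y=\sum_{x\in Y}\epsilon_x,\qquad L=L_X .$$
By interlacing, a symmetric perturbation of rank $r$ changes $N$ by at most $r$.

We need the Wegner and Minami estimates in the form
$$\mathbb E N^{j+1}\le L\,\mathbb E(N+1)^j,\qquad j=0,1,2. \tag{2.1}$$
The argument is that of [3]. Write $N=\sum_x\langle\delta_x,1_I(H)\delta_x\rangle$. In the $x$-th term of $N\cdot N^j$, use $N\le N'+1$, where $N'$ is computed with an independent copy of $V_x$. Then apply the spectral averaging bound $\int\langle\delta_x,1_I(H)\delta_x\rangle\,dV_x\le|I|$.

### A. The pure random case

If $M=0$, then $N$ is a sum of independent Bernoulli variables with means at most $\epsilon_x$. Hence
$$\mathbb P(N=0)\ge\prod_x(1-\epsilon_x)_+,\qquad \operatorname{Var}N\ge(1-\max_x\epsilon_x)\,\mathbb EN .$$
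We shall extend weaker forms of both bounds to all tree-like matrices. Some smallness of the $\epsilon_x$ is necessary: if every $V_x$ is uniform on $I$, then $N=L=|X|$ is deterministic.

## III. Probability of a Spectral Gap

### A. Preliminaries

An *arc* is a nonempty open connected subset of the circle $\hat{\mathbb R}=\mathbb R\cup\{\infty\}$, possibly the whole circle. For two arcs, set $J\oplus J'=\hat{\mathbb R}$ if both contain $\infty$. Otherwise set
$$J\oplus J'=\{s+t:s\in J,\ t\in J'\},$$
with $\infty+t=\infty$. This is again an arc. A real number $y$ lies in it exactly when $J$ meets $y-J'$.

A *family* $\mathcal F$ is a finite list of arcs, with repetitions allowed. The family $\mathcal F\oplus\mathcal G$ has one member for each pair. The *depth* $w(\mathcal F)$ is the largest number of members containing a common point, and $\bar w(\mathcal F)=w(\mathcal F)/|\mathcal F|$. For real $K\ge1$ define
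$$W_K(\mathcal F)=\frac1{|\mathcal F|}\max_{\mathcal F'\subset\mathcal F}\big(|\mathcal F'|-K\,w(\mathcal F')\big)\ \ge0 .$$
Define $W_K^\circ$ in the same way, allowing only subfamilies whose members avoid $\infty$.

Both $\bar w$ and $W_K$ are invariant under homeomorphisms of the circle. At most $w(\mathcal F')$ members of $\mathcal F'$ contain $\infty$, so
$$W_K\ge W_K^\circ\ge W_{K+1},\qquad W_K\ge1-K\bar w. \tag{3.1}$$
For the same reason, a fraction at least $W_1(\mathcal F)$ of the members of $\mathcal F$ avoid $\infty$.

**Lemma 3.1.** $\bar w(\mathcal F\oplus\mathcal G)\le\bar w(\mathcal F)+\bar w(\mathcal G)$.

*Proof.* The bound is clear at the point $\infty$. Fix a real $y$ and orient the circle. In each of the arcs $J\in\mathcal F$ and $y-J'$, $J'\in\mathcal G$, mark a point so close to its final endpoint that no endpoint of these arcs lies in between. In a whole circle, mark any point.

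If two of the arcs meet, one contains the mark of the other. So at most $|\mathcal G|w(\mathcal F)+|\mathcal F|w(\mathcal G)$ pairs meet. ∎

A *chain* is a list of disjoint real intervals, ordered from left to right. A family of open intervals of depth $w$ splits into $w$ chains, by greedy assignment in the order of left endpoints.

**Lemma 3.2.** Let $\mathcal F$ have $m$ members, $s$ of which contain $\infty$, and depth $w$, with $m\ge Kw$. Let $\mathcal G$ have $m'$ members, all avoiding $\infty$, and depth $w'$. Then some $\mathcal H\subset\mathcal F\oplus\mathcal G$ satisfies
$$|\mathcal H|-Kw(\mathcal H)\ge(m-Kw)(m'-Kw')-Ksw' .$$

*Proof.* Split $\mathcal G$ into $w'$ chains. Depth is subadditive under unions, so it suffices to treat one chain $G_1<\dots<G_l$ and obtain the bound $(m-Kw)(l-K)-Ks$. If $l\le K$, take $\mathcal H$ empty. Assume $l>K$.

Remove $\infty$ from the members of $\mathcal F$. Some number $s'\le s$ of them fall into two pieces. We obtain $m+s'$ intervals, which split into $w$ chains.

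For one such chain $P_1<\dots<P_h$, consider the $h\times l$ grid of cells $(i,j)$. Along a diagonal $j-i=\text{const}$, the intervals $P_i+G_j$ are pairwise disjoint. Moreover
$$\sum_{\text{diagonals}}(\text{length}-K)_+\ \ge\ (h-K)_+(l-K)_+ . \tag{3.2}$$
For integer $K$ this is an equality, because both sides count the runs of $K+1$ consecutive cells on a diagonal. Between consecutive integers, the left side is linear in $K$ and the right side is convex.

In each of the $w$ grids, keep the diagonals of length greater than $K$. Suppose that in total we keep $D$ diagonals containing $C$ cells. Summing (3.2) gives
$$C-KD\ge(m+s'-Kw)(l-K).$$

Each member $J\oplus G_j$ corresponds to one cell or two, and $s'l$ members correspond to two. Let $\mathcal H$ consist of the members all of whose cells are kept. Then $|\mathcal H|\ge C-s'l$.

A real point lies in at most one of the intervals $P_i+G_j$ on each diagonal, hence in at most $D$ members of $\mathcal H$. Since arcs are open, the same holds for $\infty$. Therefore
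$$|\mathcal H|-Kw(\mathcal H)\ge(m-Kw)(l-K)-Ks'. \qquad\blacksquare$$

**Corollary 3.3.** For all families $\mathcal F$ and $\mathcal G$,
$$W^\circ_K(\mathcal F\oplus\mathcal G)\ge W_K^\circ(\mathcal F)\,W_K^\circ(\mathcal G). \tag{3.3}$$
If $\bar w(\mathcal G)\le\epsilon$ and $(K+1)\epsilon\le\frac12$, then also
$$W_K(\mathcal F\oplus\mathcal G)\ge\big(1-(K+1)\epsilon\big)\,W_{K(1+2\epsilon)}(\mathcal F). \tag{3.4}$$

*Proof.* For (3.3), apply Lemma 3.2 to the two maximizing subfamilies. Here $s=0$.

For (3.4), apply it to the maximizer for $W_{K(1+2\epsilon)}(\mathcal F)$ and to the members of $\mathcal G$ that avoid $\infty$. Put $\theta=1-(K+1)\epsilon\ge\frac12$. Since $s\le w$, the bound of the lemma divided by $|\mathcal G|$ is at least
$$(m-Kw)\theta-Kw\epsilon\ge\theta\big(m-K(1+2\epsilon)w\big).\qquad\blacksquare$$

Inequality (3.4) handles very unbalanced hierarchies: adding a light cluster increases $K$ only in proportion to its weight.

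### B. Main Theorems

**Theorem 3.4.**

(a) If $M$ is tree-like and $\max_x\epsilon_x<\frac12e^{-4L}$, then
$$\mathbb P(N=0)\ge\exp\big(-4Le^{4L}\big).$$

(b) For $H_k$ with arbitrary real $p_1,\dots,p_k$, and any $0\le r\le k$,
$$\mathbb P(N=0)\ge\prod_{B}\big(1-(k-r+1)L_B\big)_+ ,$$
where $B$ runs over the balls of radius $r$ in $B_k$.

*Proof.* The matrices without eigenvalues in $I$ form a closed set. Lower bounds on $\mathbb P(N=0)$ therefore pass to limits in $M$ and to weak limits in the law of $V$. We use this twice.

*Step 1: normal form.* We choose nonzero vectors $u_B\in\mathbb R^B$, starting from $u_{\{x\}}=1$. Let $B$ have children $B_1,B_2$. Take for $u_B$ a nonzero column of $M_{B,X\setminus B}$ if there is one, and $u_{B_1}\oplus u_{B_2}$ otherwise. The rank condition gives scalars $\alpha_B,\alpha'_B,c_B$ with
$$u_B=\alpha_Bu_{B_1}\oplus\alpha'_Bu_{B_2},\qquad M_{B_1,B_2}=c_B\,u_{B_1}u_{B_2}^T .$$
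The off-diagonal part of $M$ depends continuously on these scalars, so we may assume that no $\alpha_B$ or $\alpha_B'$ vanishes.

Then $u=u_X$ has no zero entry, and for $x\ne y$ the ratio $M_{xy}/(u_xu_y)$ depends only on the smallest cluster containing $x$ and $y$. After absorbing a deterministic diagonal in $V$, we have
$$H=V+\sum_{|B|\ge2}\kappa_B\,(u1_B)(u1_B)^T$$
for some real $\kappa_B$. The operator $H_k$ already has this form, with $u\equiv1$ and with $\kappa_B=0$ unless $B$ is a ball.

*Step 2: discretization.* Replace $V_x$ by the uniform law on its quantiles of orders $(i-\frac12)/q$, $1\le i\le q$. Every translate of $I$ then has probability at most $\epsilon_x+1/q$, and we may let $q\to\infty$ at the end. So assume from now on that $V_x$ is uniform on a finite set, and gives mass at most $\epsilon_x$ to every translate of $I$.

*Step 3: arcs.* Let $H_B$ be the matrix on $B$ formed from $V$ and the terms indexed by clusters contained in $B$. Define polynomials $P_B,Q_B$ in the energy $E$ by
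$$P_B=\det(H_B-E),\qquad Q_B/P_B=\langle u1_B,(H_B-E)^{-1}u1_B\rangle .$$
They obey the usual rank-one recursion (compare [14]):
$$Q_B=Q_{B_1}P_{B_2}+Q_{B_2}P_{B_1},\qquad P_B=P_{B_1}P_{B_2}+\kappa_BQ_B .$$
Define arcs by
$$J_{\{x\}}=\Big\{\frac{u_x^2}{V_x-E}:E\in I\Big\},\qquad J_B=\Big\{\frac g{1+\kappa_Bg}:g\in J_{B_1}\oplus J_{B_2}\Big\}.$$

We claim that if $J_B\ne\hat{\mathbb R}$, then for every $E\in I$ we have $(P_B,Q_B)\ne(0,0)$ and $Q_B/P_B\in J_B$. This is clear for singletons. If $J_B\neq\hat{\mathbb R}$, then neither child's arc is the whole circle, and one of them, say $J_{B_2}$, avoids $\infty$. By induction $P_{B_2}\ne0$ on $I$, and the claim follows from the recursion. In particular,
$$\infty\notin J_X\ \Longrightarrow\ N=0 .$$

Let $\mathcal J_B$ be the family of arcs $J_B$, indexed by the configurations of $V$ on $B$. It is a Möbius image of $\mathcal J_{B_1}\oplus\mathcal J_{B_2}$. Since $\bar w(\mathcal J_{\{x\}})\le\epsilon_x$, Lemma 3.1 gives $\bar w(\mathcal J_B)\le L_B$. Also $\mathbb P(N=0)\ge W_1(\mathcal J_X)$.

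*Step 4: proof of (b).* For a ball $B$ with sub-balls $B^1,\dots,B^n$, inequalities (3.1) and (3.3) give
$$W_K(\mathcal J_B)\ge\prod_iW_K^\circ(\mathcal J_{B^i})\ge\prod_iW_{K+1}(\mathcal J_{B^i}).$$
Start from $K=1$, descend $k-r$ levels, and use $W_K\ge(1-K\bar w)_+$.

*Step 5: proof of (a).* Put $\Lambda=e^{4L}$. We show by induction on $B$ that
$$K\ge1,\quad Ke^{4L_B}\le\Lambda\quad\Longrightarrow\quad W_K(\mathcal J_B)\ge e^{-4\Lambda L_B}.$$
For a singleton, $W_K\ge1-\Lambda\epsilon_x\ge e^{-2\Lambda\epsilon_x}$. Otherwise let the children have weights $L_1\ge L_2$.

Suppose $(K+1)L_2\le\frac12$, and apply (3.4) with $\epsilon=L_2$. Its prefactor is at least $e^{-4\Lambda L_2}$. The induction hypothesis applies to the heavier child, because $K(1+2L_2)e^{4L_1}\le\Lambda$.

Suppose $(K+1)L_2>\frac12$. Then $1<4KL_2$, so $K+1\le Ke^{4L_2}\le Ke^{4L_1}$. The induction hypothesis applies to both children with $K+1$, and (3.1) and (3.3) complete the step.

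Finally take $B=X$ and $K=1$. ∎

The dependence on the depth in (b) is optimal, because of the following deterministic fact.

**Proposition 3.5.** Suppose $0\le p_r\le p$ for all $r\le k$, where $p>0$. Let $b=a+6p$, and suppose
$$\max V\le a,\qquad b\le\min V+\sum_{r\le k}p_r .$$
Then $H_k$ has an eigenvalue in $(a,b)$.

*Proof.* Suppose not. For a ball $B$ of radius $r$, let $H_B$ be as above and put $\varphi_B=|B|^{-1/2}1_B$. We show by induction on $r$ that
$$H_B<b,\qquad h_B:=\langle\varphi_B,(b-H_B)^{-1}\varphi_B\rangle\le\frac1{3p}.$$
This is clear for $r=0$.

Suppose two sub-balls of $B$ had top eigenvalues in $(a,b)$. Some nonzero combination $\psi$ of the two eigenvectors has sum zero, so $E_s\psi=0$ for all $s\ge r$. Then $\|(H_k-a-3p)\psi\|<3p\|\psi\|$, which is excluded.

Thus at least $n-1$ sub-balls have spectrum in $(-\infty,a]$, and for these $h\le1/(6p)$. The average $F$ of $h$ over the sub-balls is therefore at most $1/(4p)$. As $p_rF<1$, we get $H_B<b$ and $h_B=F/(1-p_rF)\le1/(3p)$.

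For $B=B_k$ this contradicts $\langle\varphi_B,H_k\varphi_B\rangle\ge b$. ∎

For example, take $k\ge12$, $p_1=\dots=p_k=1/k$, $V_x$ uniform on $[0,\frac12]$, and $I=(\frac12,\frac12+\frac6k)$. Then $\epsilon_x=12/k$ and $\mathbb P(N=0)=0$. So the factor $k+1$ in Theorem 3.4(b) with $r=0$ cannot be replaced by anything smaller than $k/12$.

## IV. Number Variance

**Theorem 4.1.** For each $\nu\in(0,1]$ there are $c(\nu),\epsilon(\nu)>0$ with the following property. If $M$ is tree-like and
$$\mathbb EN\ge\nu L,\qquad L\ge96/\nu,\qquad \max_x\epsilon_x\le\epsilon(\nu),$$
then
$$c(\nu)\,L\le\operatorname{Var}N\le90\,L .$$
Along any sequence of such models with $\nu$ fixed and $L\to\infty$, the variable $(N-\mathbb EN)/\sqrt{\operatorname{Var}N}$ converges in law to a standard Gaussian.

We first cut $X$ into pieces of bounded weight.

**Lemma 4.2.** If $\max_x\epsilon_x\le T\le L$, then $X$ has a partition into $m\le4L/T$ sets of weight at most $T$, each of which is a cluster or a difference of two nested clusters.

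*Proof.* We show by induction that a cluster $B$ needs at most $f(L_B)$ sets, where $f(t)=\max(1,4t/T-1)$. This is clear if $L_B\le T$.

If $L_B>T$, then $f(L_B)>3$. Descend from $B$, always into a heavier child, and let $B'$ be the last cluster on this path with $L_{B\setminus B'}\le T$. If $B'$ is a singleton, two sets suffice.

Otherwise the children of $B'$ have weights $L_1\ge L_2$, with $L_1<L_B-T$. Using $B\setminus B'$ and partitions of the two children, we need at most $1+f(L_1)+f(L_2)$ sets. This number equals

- $4(L_1+L_2)/T-1$, if $L_2\ge T/2$;
- $1+4L_1/T$, if $L_2<T/2\le L_1$;
- $3$, if $L_1<T/2$.

In each case it is at most $f(L_B)$. ∎

*Proof of Theorem 4.1.* Let $Y_1,\dots,Y_m$ be such a partition, and put $N_i=N_{Y_i}$. These variables are independent. Each block $M_{Y_i,X\setminus Y_i}$ has rank at most two, so deleting it together with its transpose is a perturbation of rank at most four. Hence
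$$|N-N_i-N_{X\setminus Y_i}|\le4,\qquad\Big|N-\sum_iN_i\Big|\le4m. \tag{4.1}$$
The second bound follows by detaching the pieces one at a time.

*Lower bound.* Choose
$$T=96/\nu,\qquad\epsilon(\nu)=\tfrac13e^{-4T},\qquad q=\exp(-4Te^{4T}).$$
Then $m\le\nu L/24$. Theorem 3.4(a) gives $\mathbb P(N_i=0)\ge q$ for every $i$.

Let $f_i$ be the conditional expectation of $N$ given $(V_x)_{x\in Y_i}$. By (4.1), $f_i$ differs from $N_i+\mathbb EN_{X\setminus Y_i}$ by at most $4$. On the event $N_i=0$ we therefore have $\mathbb Ef_i-f_i\ge\mathbb EN_i-8$. Thus
$$\operatorname{Var}f_i\ge q\,(\mathbb EN_i-8)_+^2 .$$
The variables $f_i-\mathbb EN$ are projections of $N-\mathbb EN$ onto mutually orthogonal subspaces. By the Bessel and Cauchy–Schwarz inequalities and (4.1),
$$\operatorname{Var}N\ge\sum_i\operatorname{Var}f_i\ge\frac qm\,(\mathbb EN-12m)^2\ge6q\nu L .$$

*Upper bound.* Now take any $T\in[1,L]$, and put $R=N-\sum_iN_i$. By (4.1), $R$ is within $4$ of a function that does not depend on the potential in $Y_i$. The Efron–Stein inequality gives
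$$\operatorname{Var}R\le16m\le64L/T. \tag{4.2}$$
For $T=1$, (2.1) gives $\operatorname{Var}N_i\le2L_{Y_i}$. Hence $\operatorname{Var}N\le(\sqrt2+8)^2L\le90L$.

*Central limit theorem.* Fix a large $T$. By (4.2) and the lower bound, $\sum_iN_i$ has variance at least $c(\nu)L/4$. By (2.1),
$$\sum_i\mathbb E|N_i-\mathbb EN_i|^3\le C_TL .$$
Lyapunov's theorem therefore applies to $\sum_iN_i$ as $L\to\infty$. Now let $T\to\infty$ and use (4.2). ∎

By (2.1), $\mathbb E\xi_k(I)\le|I|$, so the processes $\xi_k$ are tight.

**Corollary 4.3.** Assume (H). Let the $p_r$ and the energy $e$ be arbitrary, and let $\xi$ be a limit point of $\xi_k$.

(a) If $\nu>0$, $\mathbb E\xi(I)\ge\nu|I|$ and $|I|\ge192/\nu$, then
$$c(\nu/2)\,|I|\le\operatorname{Var}\xi(I)\le90\,|I| .$$

(b) Suppose $\xi_k^{S_k}$ converges to a stationary process of positive intensity whose number variance on $[0,t]$ is $o(t)$. Then $S_k/A_k\to0$. This applies to every Sine$_\beta$ process.

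(c) If $a_x=a(1+x)^\gamma$ with $\gamma>-1$, then
$$\mathbb P(\xi(I)=0)\ge\exp\big(-C|I|\log(2+|I|)\big),\qquad C=C(n,\gamma).$$

*Proof.* The limit has no fixed atoms, and (2.1) bounds the third moments. So along the subsequence, $\xi_k(I)$ converges to $\xi(I)$ in law and with two moments. For the interval $e+I/A_k$ we have $L=|I|$, and $\max_x\epsilon_x\to0$ by (H). Theorem 4.1 gives (a).

For (b), suppose that $S_k/A_k\to s\in(0,\infty]$ along a subsequence. If $s=\infty$, the limit is empty by (2.1). If $s<\infty$, a dilation of the limit is a limit point of $\xi_k$, which contradicts (a). The number variance of Sine$_\beta$ is at most $C_\beta\log(2+t)$ by [12, Theorem 1].

For (c), a ball of radius $k-h$ in $B_k$ carries a fraction at most $C'n^{-h\min(1,1+\gamma)}$ of $A_k$. Choose $h=O(\log(2+|I|))$ so that $(h+1)L_B\le\frac12$ for all these balls. Theorem 3.4(b) gives the lower bound $e^{-2(h+1)|I|}$. ∎

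**Corollary 4.4.** Suppose $a_x\to0$ and $A_k\to\infty$, as in the case $-1<\gamma<0$. Fix a bounded open interval $I$, and let $N_k$ count the eigenvalues of $H_k$ in $I$. If $\liminf\mathbb EN_k/A_k>0$, then $\operatorname{Var}N_k\asymp A_k$ and $N_k$ is asymptotically Gaussian. In particular, $N_k/A_k$ deviates from its mean by exactly the order $A_k^{-1/2}$.

*Proof.* Take $\nu>0$ with $\nu|I|<\liminf\mathbb EN_k/A_k$. Delete the finitely many sites with $\epsilon_x>\epsilon(\nu)$. This changes $N_k$ and $L$ by bounded amounts, and Theorem 4.1 applies to the remaining matrix. ∎

We add three comments.

- Parts (a) and (b) of Corollary 4.3 hold, with the same proof, for any sequence of tree-like matrices with $\max a_x/\sum a_x\to0$. This covers all weighted finite trees, at every energy.
- In that generality the limits need not be Poisson, since the complete graph model of [1] is tree-like.
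- Our constant $c(\nu)$ is very small. We do not prove that the ratio of variance to mean tends to one on long intervals. Nor do we know whether the logarithm in Corollary 4.3(c) is needed.

## V. A Hierarchical Anderson Model with Sine$_\beta$ Statistics

We now show that the conclusion $S_k/A_k\to0$ of Corollary 4.3(b) admits no rate.

**Theorem 5.1.** Let $\Delta$ be a hierarchical Laplacian of infinite range. Let $\beta>0$ and $e\in\mathbb R$, and let $\Phi:[0,\infty)\to[1,\infty)$ tend to infinity. There exist independent nondegenerate Gaussian variables $V_x$, bounds $a_x$ satisfying (H), and scales $S_k\to\infty$, such that
$$\|\rho_x\|_\infty\le a_x\le\Phi(x),\qquad A_k\le S_k\,\Phi(S_k)\quad\text{for large }k,$$
and $\xi_k^{S_k}$ converges in law to Sine$_\beta$.

Taking $\Phi(x)=(1+x)^\gamma$ gives GOE statistics under the density bound of [9], for every $\gamma>0$ and every spectral dimension. The potential is designed for the purpose: its means are unbounded, and the eigenvalues near $e$ come from a sparse set of sites.

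We use the following result [8, Theorem 15 and Corollary 16]. Fix $0<|E|<2$ and $\sigma>0$, and put $\varrho=(1-E^2/4)^{-1/2}$. Let $K_\ell$ be the $\ell\times\ell$ tridiagonal matrix with off-diagonal entries $1$ and diagonal entries $\sigma\omega_i/\sqrt i$, where the $\omega_i$ are independent standard Gaussians. Then the spectrum of
$$\mathsf T_\ell=\varrho\,\ell\,(K_\ell-E)$$
converges in law to Sine$_\beta$, where $\beta$ is a fixed numerical multiple of $(\sigma\varrho)^{-2}$. We choose $\sigma$ to obtain the given $\beta$.

### A. Proof of Theorem 5.1

Write $\Delta_Z$ for the principal submatrix of $\Delta$ on a set $Z$. We first realize $\mathsf T_\ell$ as the first-order splitting of a degenerate eigenvalue.

**Proposition 5.2.** Given $\ell$ and $\eta>0$, there are a set $Z$ of $2\ell+1$ sites, a deterministic diagonal matrix $b$ on $Z$, and a diagonal matrix $D$ on $Z$ with independent nondegenerate Gaussian entries, such that:

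1. the kernel of $\Delta_Z+b$ has dimension $\ell$;
2. in some orthonormal basis of this kernel, the compression of $D$ is within $\eta$ of $\mathsf T_\ell$ in norm, with probability at least $1-\eta$, under a suitable coupling.

*Proof.* We have $\Delta_{xy}=U_{\operatorname{dist}(x,y)}$, where $U_r=\sum_{s\ge\max(r,1)}p_sn^{-s}$ is positive and tends to zero. Fix a small $\delta>0$. Choose radii $0=r_0<r_1<\dots<r_{2\ell}$ such that the numbers $v_j=U_{r_j}$ satisfy $v_{j+1}\le\delta v_j$. Put $v_{2\ell+1}=0$ and $\kappa_j=v_j-v_{j+1}>0$.

Let $Z=\{z_0,\dots,z_{2\ell}\}$, with $z_0=0$ and $z_j=n^{r_j-1}$ for $j\geq1$. For $i<j$ we have $\Delta_{z_iz_j}=v_j$. Index vectors on $Z$ by $j$, and write $s_j=\psi_0+\dots+\psi_j$. Then
$$\langle\psi,(\Delta_Z+b)\psi\rangle=\sum_j\kappa_js_j^2+\sum_jc_j\psi_j^2,\qquad c_j=b_j+U_0-v_j .$$
Choose $b$ so that $c_j=0$ for even $j$, and
$$c_{2i-1}=-\frac{\kappa_{2i-2}\kappa_{2i-1}}{\kappa_{2i-2}+\kappa_{2i-1}} .$$
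Since $\psi_{2i-1}=s_{2i-1}-s_{2i-2}$, the quadratic form becomes
$$\sum_{i=1}^\ell\frac{(\kappa_{2i-2}s_{2i-2}+\kappa_{2i-1}s_{2i-1})^2}{\kappa_{2i-2}+\kappa_{2i-1}}+\kappa_{2\ell}s_{2\ell}^2 .$$
Its kernel has the basis
$$\phi_i=-\theta_i\,\delta_{z_{2i-2}}+(1+\theta_i)\,\delta_{z_{2i-1}}-\delta_{z_{2i}},\qquad\theta_i=\frac{\kappa_{2i-1}}{\kappa_{2i-2}}\in(0,2\delta],$$
for $1\le i\le\ell$. The Gram matrix $\Gamma$ of this basis tends to twice the identity as $\delta\to0$.

For a diagonal $D$, the matrix $\langle\phi_i,D\phi_j\rangle$ is tridiagonal, with
$$\langle\phi_i,D\phi_{i+1}\rangle=\theta_{i+1}D_{2i},\qquad\langle\phi_i,D\phi_i\rangle=\theta_i^2D_{2i-2}+(1+\theta_i)^2D_{2i-1}+D_{2i}.$$
Set $D_0=D_{2\ell}=0$, and $D_{2i}=2(\mathsf T_\ell)_{i,i+1}/\theta_{i+1}$ for $1\le i<\ell$. These entries are deterministic. Solve for the $D_{2i-1}$ so that the matrix equals $2\mathsf T_\ell$. They are independent nondegenerate Gaussians.

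In an orthonormal basis, the compression of $D$ is then $2\Gamma^{-1/2}\mathsf T_\ell\Gamma^{-1/2}$, which tends to $\mathsf T_\ell$ as $\delta\to0$. Fix $\delta$ small. Finally, add independent centred Gaussians of sufficiently small variance to the even entries of $D$. ∎

We now assemble the potential. By a shift we may assume $e=0$. Let $k_0=0$, let $V_0$ be a standard Gaussian, and put $a_0=1$. At stage $j\ge1$ the potential is already defined on $\Omega=B_{k_{j-1}}$. Take $Z,b,D$ from Proposition 5.2 with $\ell=j$ and $\eta=1/j$, independently of the earlier stages. Let $C_j\ge1$ bound the densities of the entries of $D$.

*Choice of the scale.* Consider
$$G^t=(\Delta_\Omega+V)\oplus(\Delta_Z+b+tD).$$
The first summand is almost surely invertible, by (2.1). By first-order perturbation theory, as $t\downarrow0$ exactly $j$ eigenvalues of $G^t/t$ converge, and their limits are the eigenvalues of the compression of $D$. The others diverge.

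We can therefore choose $t=t_j\le1/(3j)$, smaller than the preceding choices, so that the following hold with probability at least $1-2/j$:

- $j$ eigenvalues of $G^t/t$ are within $2/j$ of the respective eigenvalues of $\mathsf T_j$;
- the others have modulus greater than $j+1$;
- $\|G^t\|+t^2\le\frac12t^{-2}$.

We also take $t_j$ so small that
$$C_j/t_j\ge2+\sum_{x\in\Omega}a_x,\qquad \Phi(1/t_j)\ge(2j+2)C_j. \tag{5.1}$$

*Choice of the position.* Take $k_j>k_{j-1}$ so large that
$$Z\subset B_{k_j-1},\qquad 2\sum_{s\ge k_j}p_s\le t_j^2,\qquad \Phi(x)\ge C_j/t_j\ \text{ for }x\ge n^{k_j-1}.$$
The set $Z_j=n^{k_j-1}+Z$ is an isometric copy of $Z$ in $B_{k_j}\setminus B_{k_j-1}$. On $Z_j$ put $V=b+t_jD$ and $a_x=C_j/t_j$.

At every other site $x\in B_{k_j}\setminus\Omega$, put $a_x=2^{-x}$. Let $V_x$ be an independent Gaussian with standard deviation $2^x$, and with mean so large that
$$\mathbb P(V_x<t_j^{-2})\le2^{-x-1}/j .$$
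Finally set $S_k=1/t_j$ for $k_j\le k<k_{j+1}$.

*The weights.* By construction $\|\rho_x\|_\infty\le a_x\le\Phi(x)$. For $k_j\le k<k_{j+1}$, the set $B_k$ does not meet $Z_{j+1}$. So (5.1) gives
$$\max_{x\in B_k}a_x=\frac{C_j}{t_j},\qquad(2j+1)\frac{C_j}{t_j}\le A_k\le(2j+2)\frac{C_j}{t_j}\le S_k\Phi(S_k).$$
In particular (H) holds.

*The spectrum.* Fix such a $k$, write $t=t_j$, and let $G$ be the principal submatrix of $H_k$ on $\Omega\cup Z_j$. The operators $E_s$ with $s<k_j$ do not couple $\Omega$ to $Z_j$. Hence
$$\|G-G^t\|\le2\sum_{s\ge k_j}p_s\le t^2 .$$

With probability at least $1-1/j$, all the remaining sites of $B_k$ have $V_x\ge t^{-2}$. The kinetic term lies between $0$ and $1$. On this event, the inequality $2\|\psi\|\|\psi'\|\le2t^2\|\psi\|^2+\frac12t^{-2}\|\psi'\|^2$ therefore gives
$$H_k\ge(G-2t^2)\oplus\tfrac12t^{-2}.$$
Suppose also that the three properties of $G^t$ hold, so that $\|G\|\le\frac12t^{-2}$. By the min–max principle, the lowest $|\Omega\cup Z_j|$ eigenvalues of $H_k$ are within $2t^2$ of those of $G$, and the rest are at least $\frac12t^{-2}$.

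Thus, with probability at least $1-3/j$, the spectrum of $S_kH_k$ consists of $j$ points within $3/j$ of the eigenvalues of $\mathsf T_j$, together with points of modulus greater than $j$. The spectrum of $\mathsf T_j$ converges in law to Sine$_\beta$, and hence so does $\xi_k^{S_k}$. ∎
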